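# Distributed Games on Deterministic Negotiations: Decidable for Coalitions of Three, Undecidable for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hoffmann's negotiation games, a coalition of agents decides the atoms in which it has a strict majority, and tries to force termination. On sound deterministic negotiations local memoryless strategies suffice, and can be found in polynomial time. We determine what remains of this result when soundness is dropped, determinism is kept, and every decision must be based on its causal past. For coalitions of one, two and three agents, facing any number of other agents, the problem is complete for PSPACE, NEXPTIME and 2EXPTIME, respectively. For coalitions of four it is undecidable. This holds even if the coalition is known to win with perfect information, and no computable function bounds the memory it needs.

## 1 Introduction

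Negotiations were proposed by Esparza and Desel [3, 4] as a model of concurrency in which groups of agents meet in *atoms* and agree on outcomes. A negotiation is *deterministic* if every agent always waits for a single atom. It is *sound* if it has no useless atoms and can always be completed.

Hoffmann [14] asked whether a coalition can force a negotiation to terminate. His games, played with perfect information, are EXPTIME-complete in general. On sound deterministic negotiations they can be solved in polynomial time, and a winning coalition only has to fix one outcome per atom. So in this case its members need no information about each other, which distinguishes these games from distributed games on asynchronous automata.

How much of this is due to determinism alone? One might expect at least decidability. In a deterministic negotiation no atom can disable another, so the scheduler has no influence on a distributed strategy. Moreover, an agent never offers a choice between partners, and what happens at an atom does not depend on how its parties got there.

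We show that this expectation is wrong, and find the exact point at which it fails. Call a strategy *distributed* if each decision depends only on its causal past.

**Theorem 1.1.** *Fix $k\ge1$. Given a deterministic negotiation, not necessarily sound, and a coalition of $k$ agents that controls the atoms where it has a strict majority, deciding whether the coalition has a distributed strategy forcing termination is*

1. *PSPACE-complete for $k=1$,*
2. *NEXPTIME-complete for $k=2$,*
3. *2EXPTIME-complete for $k=3$,*
4. *undecidable, and complete for the recursively enumerable sets, for $k\ge 4$.*

The threshold comes from the majority rule. It takes two members to vote another agent out of a loop, so three members cannot supervise two loops at the same time. Four members can, and we use two such loops to address the cells of an unbounded grid. A single construction, with zero, one or two loops, gives the lower bounds for $k=2,3,4$.

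**Related work.** Strategies with causal memory go back to Gastin, Lerman and Zeitoun [9]. For asynchronous automata their existence is decidable on tree architectures [10] and for four processes [11]. Gimbert proved it undecidable for six processes [12]. For Petri games [7], Hannibal showed that two system processes suffice for undecidability [13], while one system player gives an EXPTIME-complete problem [6].

In those models a process may offer synchronizations with several partners at once, so their lower bounds do not transfer. Deterministic negotiations form a subclass of asynchronous automata with much easier verification problems; soundness, for instance, is NL-complete [5]. We know of no earlier undecidability result for distributed termination in this subclass.

The idea of generating the coordinates of a grid by two independent loops is Gimbert's [12]. Our task is to realize it when every agent commits to its next atom and no deadlock may occur. The consistency test between two provers is classical [8, 15]. In the upper bounds we adapt two ideas from Petri games [6, 7]: delaying the opponent's moves until they are needed, and committing to decisions in advance.

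## 2 Deterministic Negotiations

We follow [3, 14], restricted to the deterministic case.

**Syntax.** Let $A$ be a finite set of agents. An atom $n$ has a nonempty set $P_n\subseteq A$ of *parties* and a finite nonempty set $R_n$ of *outcomes*. A *deterministic negotiation* is a tuple $(N,n_0,n_f,\mathcal X)$, where $N$ is a finite set of atoms and all agents are parties of $n_0$ and $n_f$. For $n\neq n_f$, $a\in P_n$ and $r\in R_n$, the value $\mathcal X(n,a,r)$ is an atom with party $a$.

**Semantics.** A *marking* gives the atom at which each agent waits. Initially all agents wait at $n_0$. An atom $n$ is *enabled* if all its parties wait at it. The *step* $(n,r)$ then sends each party $a$ to $\mathcal X(n,a,r)$. After a step of $n_f$ nothing is enabled. A *run* is a sequence of steps, starting at the initial marking unless stated otherwise. It is *successful* if it ends with $n_f$. The negotiation is *sound* if every atom occurs in some run and every finite run extends to a successful one.

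**Views.** We identify finite runs that differ by swapping adjacent steps with disjoint parties. The *causal order* of a run is the transitive closure of "occurs before and shares a party with". The *view* $\partial_n w$ of an atom $n$ in a run $w$ consists of the steps involving a party of $n$ and all their causal predecessors. The view of an agent is defined likewise. A view is a prefix of $w$, and
$$\partial_n(uv)=\partial_n(u\,\partial_n v).$$

## 3 Distributed Games on Negotiations

Fix a *coalition* $C\subseteq A$. Its agents are *members*, and the others are *outsiders*. As in [14], Player 1 controls
$$N_1=\{n\in N: |P_n\cap C|>|P_n\setminus C|\},$$
and Player 2 controls $N_2=N\setminus N_1$. In particular, ties go to Player 2.

**Definition 3.1.** A *distributed strategy* $\sigma$ assigns an outcome $\sigma(n,w)$ to every run $w$ and every $n\in N_1$ enabled after $w$, such that $\sigma(n,w)=\sigma(n,\partial_n w)$. A *$\sigma$-run* is a run whose steps at $N_1$ have the outcomes given by $\sigma$. The strategy is *winning* if there is no infinite $\sigma$-run and every maximal $\sigma$-run is successful. The *distributed termination problem* asks whether a winning distributed strategy exists.

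Thus the parties of an atom pool everything they know, as usual for causal memory. In [14], by contrast, Player 1 sees the whole run, and a third player, Scheduler, picks the atoms that occur next.

A winning distributed strategy also wins the game of [14]. For sound deterministic negotiations the converse holds. There, if Player 1 wins, she wins by choosing outcomes that depend only on the atom, and these can be computed in polynomial time [14, Theorem 5.2 and Corollary 5.3].

We first show that scheduling is irrelevant even without soundness. A *table* prescribes an outcome for the $i$-th occurrence of $n$, for every $n\in N_2$ and $i\ge1$.

**Lemma 3.2.** *A distributed strategy $\sigma$ is winning iff for every table $\tau$ some successful run follows both $\sigma$ and $\tau$.*

*Proof.* Necessity is clear. For sufficiency, note that every $\sigma$-run follows some table $\tau$. Let $w$ be a successful run following $\sigma$ and $\tau$. It suffices to show that every finite run $v$ following $\sigma$ and $\tau$ is a prefix of $w$.

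We use induction on $v$. Let $w=vw'$, and let $n$ be enabled after $v$. By determinism, the first step of $w'$ involving a party of $n$ is a step of $n$. It can be moved to the front of $w'$ without changing its view or its occurrence number. So its outcome is the one prescribed after $v$. ∎

## 4 Coalitions of at Most Three Agents

Let $1\le|C|\le3$. We assume $|A|\ge2$, since otherwise the problem is graph reachability. A *meeting* is an atom with at least two members among its parties, or a step of such an atom. An atom is *private* if its only party is a member. Every atom of $N_1$ is a meeting or private. Put $L=7|A||N|^2$.

**Lemma 4.1.** *If there is a winning distributed strategy, then there is one whose runs have no meeting-free factor longer than $L$.*

*Proof.* Let $\sigma$ be winning. After a non-private step, a member takes a finite block of private steps, determined by its view. We erase all cycles from these blocks. The erased steps can be reconstructed from the view, so all other decisions can be taken as before. The resulting strategy is winning, and its blocks have length at most $|N|$.

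In a meeting-free factor, all steps of an outsider $a$ belong to Player 2. Suppose $a$ visits an atom twice in the factor. Then it traverses a simple cycle of atoms of $N_2$. Player 2 can choose the outcomes of this cycle at all later occurrences of its atoms, so that $a$ never reaches $n_f$. This is impossible.

Hence at most $|A||N|$ steps of the factor involve an outsider. The other steps are private, and form at most $|A||N|+1$ blocks per member. The total is at most $L$. ∎

**Theorem 4.2.** *For $|C|=1$ the distributed termination problem is in PSPACE.*

*Proof.* Let $C=\{c\}$. An alternating algorithm builds a run as follows. Start at the atom where $c$ waits. While the current atom is not enabled, move to the atom where its first absent party waits. If this search cycles, no atom on the cycle can ever occur, and we reject. Otherwise execute the atom found, choosing the outcome existentially in $N_1$ and universally in $N_2$, and repeat. Accept when $n_f$ occurs, and reject after more than $L$ steps.

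There are no meetings, so a strategy as in Lemma 4.1 makes the algorithm accept.

Conversely, each executed step is, or causally precedes, the next step of $c$. So whenever $c$ is at a private atom, the entire history is its view. Different histories remain different after the identification of runs, because the next atom is selected deterministically. Hence accepting existential choices define a distributed strategy, which is winning by Lemma 3.2. Finally, alternating polynomial time equals PSPACE [1]. ∎

**Theorem 4.3.** *The distributed termination problem is in NEXPTIME for $|C|=2$, and in 2EXPTIME for $|C|=3$.*

*Proof.* Any two meetings share a member, so the meetings of a run are causally ordered. Both $n_0$ and $n_f$ are meetings. We define a finite game of perfect information that advances from one meeting to the next.

A *plan* $\pi$ at a marking $x$ assigns an outcome $\pi(n,v)=\pi(n,\partial_nv)$ to every meeting-free run $v$ from $x$ of length at most $L$, and every $n\in N_1$ enabled after $v$. A *$\pi$-run* is a meeting-free run from $x$ following $\pi$. The plan is *safe* if no $\pi$-run has length $L+1$ and some atom is enabled after every $\pi$-run.

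A *move* of $\pi$ is a run $v\,(n,r)$, where $v=\partial_nv$ is a $\pi$-run, $n$ is a meeting, and $r=\pi(n,v)$ if $n\in N_1$. Every safe plan has a move: a maximal $\pi$-run enables a meeting, and we take its view.

In the *plan game*, Player 1 picks a safe plan $\pi$ at the initial marking, and Player 2 picks a move $v\,(n,r)$. If $n=n_f$, Player 1 wins. Otherwise she must continue with a safe plan $\pi'$ at the new marking that satisfies
$$\pi'(n',v')=\pi(n',vv')\tag{1}$$
for all $\pi'$-runs $v'$ and enabled $n'\in N_1$ such that neither $v'$ nor $n'$ involves a party of $n$. By induction on $v'$, the run $vv'$ is then a $\pi$-run, so the right-hand side is defined. Player 1 loses if she cannot continue or the play is infinite. We claim that she wins this game iff $C$ has a winning distributed strategy.

($\Leftarrow$) Take $\sigma$ as in Lemma 4.1. After moves with concatenation $u$, she picks $\pi(n,v)=\sigma(n,uv)$. This is a safe plan. It satisfies (1), because the last meeting is not in the view of $n'$. Since $u$ is always a $\sigma$-run, the play is finite and ends with $n_f$.

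($\Rightarrow$) Fix a winning strategy in the plan game. If $u=y_1\cdots y_j$ is a concatenation of moves, then $y_1\cdots y_i$ consists of the $i$-th meeting and its causal predecessors. So $u$ determines the moves, and we may write $\pi_u$ for the plan picked after them.

Every view factors uniquely as $uv$, where $u$ consists of its last meeting and the causal predecessors of that meeting ($u$ is empty if there is no meeting). On such a view put $\sigma(n,uv)=\pi_u(n,v)$ if this is defined, and choose arbitrarily otherwise. We show, by induction on the number of moves in $u$, that
$$\sigma(n,uv)=\pi_u(n,v)\quad\text{for every $\pi_u$-run $v$ and enabled $n\in N_1$.}\tag{2}$$
We may assume $v=\partial_nv$. If $u$ is empty, or if $v$ or $n$ involves a party of the last meeting of $u$, then $uv$ is a view and (2) holds by definition. Otherwise let $v_0(m,r)$ be the last move, and write $u=u'v_0(m,r)$. The step $(m,r)$ is not in the view of $n$. By induction and (1),
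$$\sigma(n,uv)=\sigma(n,u'v_0v)=\pi_{u'}(n,v_0v)=\pi_u(n,v).$$

Now fix a table $\tau$, and suppose $u$ follows $\sigma$ and $\tau$. Extend it by meeting-free steps following $\sigma$ and $\tau$ for as long as possible. By (2) and safety, we get a finite extension $v$ that enables a meeting $n$. With the prescribed outcome $r$, the run $(\partial_nv)(n,r)$ is a move. Repeating this produces a play of the plan game, and hence a successful run following $\sigma$ and $\tau$. By Lemma 3.2, $\sigma$ is winning.

Plans have exponential size. So the plan game is a reachability game of doubly exponential size, which gives 2EXPTIME. If $|C|=2$, both members attend every meeting, and (1) is vacuous. The options of Player 1 then depend only on the marking. We guess a set of markings containing the initial one, with a safe plan for each. We check in exponential time that the non-final moves stay in this set and form an acyclic graph. ∎

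## 5 The Lower Bounds

Atoms have a single outcome unless stated otherwise. We allow an outcome to send a member to a *menu* of atoms. This abbreviates a fresh private atom with one outcome for each entry. The negotiation thus remains deterministic: the member picks one entry and waits there. We repeatedly use the fact that a winning strategy never leaves an agent waiting forever.

### 5.1 Interviews and Audits

Our first gadget turns a Boolean condition into termination. Each member passes through a possibly empty *preamble*, then through at most one *interview*, and then enters the *audit*. The preamble is a set of atoms to which no agent returns after leaving it.

**Variables.** A variable $x$ has a finite domain and an *owner*, who is a member. For each value $v$ there is an atom $\langle x=v\rangle$, whose parties are the owner and an outsider, called its *keeper*. This atom sends the keeper to $n_f$, and the owner to a menu called its *desk*. There are two kinds of variables.

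- A *bit* has domain $\{0,1\}$ and a separate keeper for each value. The keepers go to their atoms from $n_0$, either directly or through the preamble. The bit is set to $v$ by using up $\langle x=1-v\rangle$.
- A *record* has one keeper for all values. It is set to $v$ by a step of the preamble that involves the owner and sends the keeper to $\langle x=v\rangle$.

In both cases, once $x$ is set to $v$, the only atom of $x$ that can still occur is $\langle x=v\rangle$.

**Interviews.** An interview of a member $c$ sets bits $x_1,\dots,x_\ell$ owned by $c$. Every bit belongs to exactly one interview, as a *question* or as an *answer*. A fresh outsider, the *clerk*, goes from $n_0$ through atoms $\mathit{tick}_1,\dots,\mathit{tick}_{\ell+1}$ to $n_f$. The other party of these atoms is $c$, who enters at $\mathit{tick}_1$.

- If $x_j$ is a question, $\mathit{tick}_j$ has outcomes $v\in\{0,1\}$ and sends $c$ to $\langle x_j=1-v\rangle$. The vote is tied, so Player 2 chooses.
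- If $x_j$ is an answer, $\mathit{tick}_j$ sends $c$ to the menu $\{\langle x_j=0\rangle,\langle x_j=1\rangle\}$.

The last tick sends $c$ on to the audit. The desk of $c$ contains $n_f$, all atoms of the variables owned by $c$, and all ticks of $c$ that are not the first of their interview. An interview is *orderly* in a run if, during it, $c$ always picks the next tick at its desk.

**Audits.** Let $\Phi$ be a Boolean circuit whose inputs are literals $x=v$. Using an auxiliary bit for each gate, construct a set $\Psi$ of nonempty disjunctions of literals such that $\Phi$ holds iff the auxiliary bits can be chosen to satisfy $\Psi$. For every variable $x$, auxiliary or not, add the *trivial clause* $\bigvee_v(x=v)$.

The audit starts at an atom $\mathit{sync}$ with parties $C$. One member then has a further interview, in which the auxiliary bits are answers. After that all members go to an atom $\mathit{charge}$, where $|C|$ fresh outsiders have been waiting since $n_0$. So $\mathit{charge}$ belongs to Player 2.

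The outcomes of $\mathit{charge}$ are the clauses. Clause $K$ sends the outsiders to $n_f$, and the members to an atom $\mathit{plea}_K$ with parties $C$, whose outcomes are the literals of $K$. The outcome $x=v$ sends the owner of $x$ to $\langle x=v\rangle$, and the other members to their desks.

**Lemma 5.1.**

(a) *In every maximal run of a winning distributed strategy, all interviews are orderly and the values satisfy $\Phi$.*

(b) *Suppose the members can play distributedly so that they always reach $\mathit{sync}$, all outsiders of the preamble reach their atoms as keepers, the interviews are orderly, and $\Phi$ holds. Then they have a winning distributed strategy.*

*Proof.* (a) The atom $\mathit{charge}$ occurs exactly once, after all interviews. Consider the run up to that moment. Player 2 can choose any clause, so every clause contains a literal whose atom can still occur.

By the trivial clauses, every variable still has an unused keeper. The interviews force one step on an atom of each bit, so no other atom $\langle x=v\rangle$ has occurred. Picking $n_f$ or a wrong tick during an interview would leave the clerk waiting forever. Hence the interviews are orderly. A literal whose atom can still occur is true, so $\Psi$ holds, and therefore $\Phi$.

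(b) At $\mathit{sync}$ the members learn all values. They choose auxiliary bits satisfying $\Psi$, and name a true literal at $\mathit{plea}_K$. Then each member visits its remaining keepers and goes to $n_f$. ∎

**Theorem 5.2.** *For $|C|=1$ the distributed termination problem is PSPACE-hard.*

*Proof.* Given a quantified Boolean formula, interview the member on its variables in prefix order. Universal variables are questions and existential ones are answers. The preamble is empty, and $\Phi$ is the matrix. In an orderly interview an answer depends only on earlier questions. By Lemma 5.1, the member wins iff the formula is true. ∎

### 5.2 Relays

Let $B$ be $\{0\}$ or $\{0,1\}$. A *tree* is a finite prefix-closed subset of $B^*$ with at least two nodes, in which every node has all of its $|B|$ children or none. It is *complete* if it equals $B^{\le D}$ for some $D$. A tree over $\{0\}$ is a *path*.

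A *relay* lets two members $a,a'$, its *drivers*, choose a tree, while Player 2 chooses an edge of it. Another member, the *receiver*, then learns one endpoint of the edge without learning the edge.

A relay uses two *couriers* $z_0,z_1$ and two *reporters* $g_0,g_1$, all outsiders. A *label* is a triple $\lambda=(j,\mu,b)$ with an index $j\in\mathbb Z_4$, a mode $\mu\in\{\text{first},\text{mid},\text{last}\}$ and a letter $b\in B$. Subscripts of $z$, $g$ and $\rho$ are read modulo 2.

Driver $a$ owns records $\rho_0,\rho_1$. The keeper of $\rho_i$ is $g_i$, and its values are the labels whose index has parity $i$. The receiver owns a question $s$, and $z_i$ is the keeper of $\langle s=1-i\rangle$. So setting $s$ to $i$ makes the receiver meet $z_i$.

The atoms are as follows, with $\lambda=(j,\mu,b)$.

| Atom | Parties | Outcome | Successors |
|---|---|---|---|
| $\mathit{deal}_{j,\mu}$ | $a,a',g_j,z_j$ | $b\in B$ | $g_j,z_j$ go to $\mathit{fork}_{(j,\mu,b)}$. Each driver gets the menu of all report atoms of $g_{j+1}$, or of both reporters if $\mu=\text{last}$. |
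| $\mathit{fork}_\lambda$ | $g_j,z_j$ | leave | $g_j$ goes to $\mathit{report}_\lambda$, and $z_j$ to its atom of $s$. |
| | | stay (only if $\mu\ne\text{last}$) | $g_j$ goes to $\mathit{report}_\lambda$, and $z_j$ to $\mathit{call}_{j+2}$. |
| $\mathit{report}_\lambda$ | $a,a',g_j$ | $\mu'\in\{\text{mid},\text{last}\}$ | $g_j$ goes to $\mathit{deal}_{j+2,\mu'}$, and the drivers to $\mathit{call}_{j+2}$. |
| | | done | $g_j$ goes to $\langle\rho_j=\lambda\rangle$. Each driver gets the menu of all report atoms and its exit. |
| $\mathit{call}_j$ | $a,a',z_j$ | $\mu'\in\{\text{mid},\text{last}\}$ | All parties go to $\mathit{deal}_{j,\mu'}$. |

The *exit* of a driver is the first tick of its interview, or $\mathit{sync}$ if it has none. From $n_0$, the agents $a,a',g_0,z_0$ go to $\mathit{deal}_{0,\text{first}}$, while $g_1$ goes to $\mathit{report}_{(3,\text{mid},0)}$ and $z_1$ to $\mathit{call}_1$. By the majority rule, reports and calls belong to Player 1, and deals and forks to Player 2.

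A *round* consists of a report, a call, a deal and a fork, except that round 0 has only a deal and a fork. The rounds of $g_i,z_i$ are numbered $i,i+2,\dots$, so round $t$ has index $t \bmod 4$. The point of the construction is that the fork of round $t$ is not in the view of any step of round $t+1$.

The *mode of a node* is first for the root, last for a leaf, and mid otherwise. Of the two records, with indices $j$ and $j+1$, we call the former *earlier* and the latter *later*. They are *adjacent* if the earlier one does not have mode last.

**Lemma 5.3.** *Let $\sigma$ be a winning distributed strategy in a negotiation whose preamble consists of relays with disjoint parties. For each relay there is a tree $U$ such that, for every edge $(u,ub)$ of $U$, Player 2 can play in the relay with the following effect.*

1. *The steps of the relay depend only on the edge.*
2. *The earlier record is $\rho_{|u|}$ and has the mode of $u$. The later one has the mode of $ub$ and the letter $b$.*
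3. *For $v\in\{u,ub\}$, courier $z_{|v|}$ leaves with a view that depends only on $v$.*

*Proof.* No agent returns to a relay, so decisions in it depend only on its own steps. Given a word $v=b_1\cdots b_t$, let Player 2 deal $0,b_1,\dots,b_t$ and choose stay whenever possible.

Until a round has mode last, the drivers must perform rounds $0,1,2,\dots$ in this order, for three reasons.

- After a deal, both must pick the report atom to which the other reporter goes.
- They cannot answer done there. The courier would wait forever at its call, which the drivers can only reach through this reporter.
- They must choose the same mode at the report and at the call, since otherwise no deal is enabled.

Let $U$ be the set of words $v$ for which no round before round $|v|$ has mode last. It is finite by König's lemma, since there is no infinite $\sigma$-run. So $U$ is a tree, and round $|v|$ has the mode of $v$.

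For the edge $(u,ub)$ with $|u|=t$, Player 2 deals as for $ub$. He chooses stay before round $t$, and leave in rounds $t$ and $t+1$. The drivers do not see the fork of round $t$ before the deal of round $t+1$, so up to this deal they behave as above. Afterwards no call can occur. Both remaining reports must therefore have outcome done, and Player 2 has no further choice in the relay. This gives 1 and 2.

The courier leaving in round $t'\in\{t,t+1\}$ sees the steps of the drivers up to the deal of round $t'$, the forks of rounds up to $t'-2$, and its own fork. The forks up to round $t'-2$ all have outcome stay. So its view is determined by the first $t'$ letters of $ub$, which gives 3. ∎

**Lemma 5.4.** *For every $D\ge1$ the drivers can play the relay distributedly so that both couriers leave, both records are set, and both drivers exit. Moreover, whenever the records are adjacent, they are the labels of two rounds $t$ and $t+1\le D$ in which the couriers left. In that case rounds $0,\dots,t+1$ were dealt in order, and among them round 0 has mode first, round $D$ (if present) has mode last, and the others have mode mid.*

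*Proof.* The drivers alternate between the reporters, skip a reporter that is done, and exit when both are done. They know the right report atom, because they attended the preceding deal of that reporter (the first report atom of $g_1$ is fixed).

At a report they learn whether the courier has left, and if so they answer done. Otherwise they choose last if the other reporter is done or the new round has number at least $D$, and mid if not. They repeat this mode at the call. The menus permit all these choices.

Let $t\le D$ be the first round in which a courier leaves. Round $t+1$ takes place before any reporter is done. There are three cases.

- If $t=D$, the other courier leaves in round $t+1$, and the earlier record has mode last.
- If $t<D$ and the other courier stays in round $t+1$, it leaves in round $t+3$, which has mode last. Since $t+3\equiv t-1\pmod 4$, this round gives the earlier record.
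- Otherwise the couriers leave in rounds $t$ and $t+1\le D$.

The records are adjacent only in the third case, where the claim is immediate. ∎

### 5.3 The Reduction

A *tile system* consists of a finite set $T$, relations $H_b\subseteq T^2$ for $b\in B$, a relation $V\subseteq T^2$, and sets $S,E\subseteq T$. Let $U$ be a tree over $B$ and $W$ a path. A *tiling* of $(U,W)$ is a map $F:U\times W\to T$ such that

- $(F(u,w),F(ub,w))\in H_b$ and $(F(u,w),F(u,w0))\in V$ whenever these nodes exist;
- $F(u,w)\in S$ if $u$ and $w$ are roots, and $F(u,w)\in E$ if they are leaves.

Let $I_m$ be the path with $2^m$ nodes, where $m\ge1$ is given in unary. The following lemma is a standard encoding of Turing machines, and is proved in the appendix.

**Lemma 5.5.**

(a) *For $B=\{0\}$, deciding whether $(I_m,I_m)$ has a tiling is NEXPTIME-hard.*

(b) *For $B=\{0,1\}$, deciding whether $(U,I_m)$ has a tiling for some tree $U$ is 2EXPTIME-hard, even on instances where $U$ can be chosen complete if it exists.*

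(c) *For $B=\{0\}$, deciding whether some pair of paths has a tiling is hard for the recursively enumerable sets.*

**Theorem 5.6.** *The distributed termination problem is NEXPTIME-hard for $|C|=2$, 2EXPTIME-hard for $|C|=3$, and hard for the recursively enumerable sets for $|C|=4$.*

*Proof.* We use two members as *provers*. Prover $c_1$ is in charge of the horizontal axis $U$, and prover $c_2$ of the vertical axis $W$. On each axis, the prover in charge learns an edge, and the other prover learns only a *selected* endpoint of it.

An axis fixed to $I_m$ is *binary*. The prover in charge gets $m$ questions encoding a number $p$, and the other prover gets $m$ questions encoding $p'$. The axis is *proper* if $p<2^m-1$ and $p'\in\{p,p+1\}$. The edge is then $(0^p,0^{p+1})$, and $0^{p'}$ is selected.

Any other axis is a relay in the preamble. The prover in charge is the driver $a$, a fresh member is $a'$, and the other prover is the receiver. The axis is *proper* if the records are adjacent. The first or the second endpoint is selected according as $\rho_s$ is the earlier or the later record. It counts as the root or as a leaf if $\rho_s$ has mode first or last, respectively. The letter of the edge is that of the later record.

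The three problems of Lemma 5.5 need zero, one and two relays, and hence two, three and four members.

The interview of each prover consists of its questions, followed by answers encoding a pair of tiles, one for each endpoint of its edge. The condition $\Phi$ says that, if both axes are proper, then:

1. the pair of $c_1$ is in $H_b$, where $b$ is the letter of the horizontal edge, and the pair of $c_2$ is in $V$;
2. the tile of $c_1$ at the selected horizontal endpoint equals the tile of $c_2$ at the selected vertical endpoint;
3. this common tile is in $S$ if both selected endpoints are roots, and in $E$ if both are leaves.

The negotiation is deterministic and can be built in polynomial time. We show that $C$ has a winning distributed strategy iff a tiling exists.

($\Leftarrow$) Let $F$ be a tiling with complete axes. Each relay is played as in Lemma 5.4, with $D$ the depth of its axis. The relays finish independently of everything else, so the couriers reach the interviews.

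Prover $c_1$ reads an edge $(u,ub)$ and a node $w$ off its view, and answers $(F(u,w),F(ub,w))$. On a relay axis, the node of a courier is the word dealt after round 0 in that courier's view, and the edge consists of the nodes of the two couriers. If these data are not an edge of $U$ and a node of $W$, the answer is arbitrary. Prover $c_2$ acts symmetrically.

If both axes are proper, then by Lemma 5.4 the provers have read genuine edges and their selected endpoints, and the variables describe them correctly. So $\Phi$ holds, and Lemma 5.1(b) applies.

($\Rightarrow$) Let $\sigma$ be winning. For a relay axis take the tree of Lemma 5.3. Choose an edge $\alpha$ of $U$ with an endpoint $u$, and an edge $\beta$ of $W$ with an endpoint $w$. Player 2 can produce these edges and select these endpoints, making both axes proper.

By Lemma 5.1(a) the interviews are orderly. So, apart from its own interview, $c_1$ sees only its own relay and the view of the selected vertical courier, where these exist. By Lemma 5.3 its pair depends only on $\alpha$ and $w$. Call it $f_1(\alpha,w)$. Likewise, the pair of $c_2$ is some $f_2(u,\beta)$. Condition 2 gives
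$$f_1(\alpha,w)[u]=f_2(u,\beta)[w]\qquad\text{for all }\alpha\ni u,\ \beta\ni w,$$
where the brackets pick the tile at the given endpoint.

The left side does not depend on $\beta$, and the right side does not depend on $\alpha$. Since every node lies on an edge, the common value defines a map $F(u,w)$. By conditions 1 and 3, it is a tiling. ∎

*Proof of Theorem 1.1.* Combine Theorems 4.2, 4.3, 5.2 and 5.6. For $k>4$, add members that go directly from $n_0$ to $n_f$. These two atoms have a single outcome, so their control is irrelevant. Finally, a winning strategy has finitely many runs by König's lemma. It is therefore a finite object that can be checked, and the problem is recursively enumerable. ∎

## 6 Consequences

**Corollary 6.1.** *For deterministic negotiations under the majority rule:*

(a) *For $k\ge2$, the lower bounds of Theorem 1.1 hold even on instances where the coalition wins with perfect information.*

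(b) *For $k=4$, no computable function of the size of the negotiation bounds the memory needed by a winning distributed strategy.*

(c) *There is a constant $K$ such that, for $k=4$, the problem is undecidable on negotiations with $K$ agents in total.*

*Proof.* (a) We add the CHSH test [2]. Append a question $q_i$ and an answer $y_i$ to the interview of $c_i$, and audit
$$\Phi\ \vee\ \bigl(y_1\oplus y_2=q_1\wedge q_2\bigr).$$
With perfect information, Player 1 plays the relays as in Lemma 5.4 and gives arbitrary tiles. When she chooses the last of $y_1,y_2$, or both at once, she knows both questions and can satisfy the equation. She then passes the audit.

Now take a winning distributed strategy, and fix the choices of Player 2 in the relays and at the old questions. The old variables do not depend on $q_1,q_2$, and $y_i$ depends only on $q_i$. The equation fails for some $(q_1,q_2)$, since its four instances sum to $0=1$ modulo 2. So $\Phi$ holds, and the proof of Theorem 5.6 goes through.

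(b) A strategy has memory $M$ if it can be implemented by letting each agent carry one of $M$ states. The states of the parties determine the outcome at an atom of $N_1$, and at every step the parties jointly update their states. Every winning strategy has finite memory, as it has finitely many views. For a given negotiation and $M$ there are finitely many implementations, and each can be checked. So a computable bound would make the problem decidable.

(c) Fix a machine whose acceptance of inputs $1^h$, with $h$ a positive multiple of 4, is undecidable. Take its tile system from the appendix, changed so that $S$ puts the initial state on a 1 and the rest of the root column is unconstrained.

In the vertical relay, replace $\mathbb Z_4$ by the indices $-1,0,\dots,h+3$, where the successor of $h+3$ is $h$. Start $g_1$ at $\mathit{report}_{(-1,\text{mid},0)}$. The index $j$ of round $t$ is congruent to $t$ modulo 4, and $j<h$ iff $t<h$. Let a record store only $j\bmod4$, the mode, the letter, and whether $j<h$. The proofs of Lemmas 5.3 and 5.4 are unchanged.

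For proper axes, add two conditions to $\Phi$, in which $j$ is the index of the selected vertical node. If this node is a leaf, then $j\ge h$. If it is not the root but the selected horizontal node is, then the cell of the common tile contains 1 for $j<h$, and a blank otherwise.

As in Theorem 5.6, the coalition wins iff there is a tiling whose root column holds $1^h$ followed by blanks, that is, iff the machine accepts $1^h$. Neither the variables nor $\Phi$ depend on $h$, so the number of agents is constant. ∎

With a fixed number of agents there are only polynomially many markings. The games of part (c) are thus solvable in polynomial time under perfect information.

Theorem 1.1 also holds for the distributed version of the *concluding-outcome problem* of [14], in which each agent must be sent to $n_f$ by an outcome from a prescribed set. Termination is the case where all outcomes leading to $n_f$ are allowed. Conversely, it suffices to redirect every forbidden arc into $n_f$ to an atom where the agent loops forever.

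## 7 Conclusions

We have classified distributed termination games on deterministic negotiations by the size of the coalition. With perfect information, dropping soundness costs at most an exponential. For distributed strategies it costs decidability, although the scheduler remains irrelevant. So no algorithm can extend the local strategies of [14] to all deterministic negotiations.

Our lower bounds for coalitions of at most three use an unbounded number of outsiders, and we have not tried to minimize the constant $K$. The exact complexity for a fixed number of agents, and the least $K$ that gives undecidability, remain open.

## A Appendix

### A.1 Proof of Lemma 5.5

Consider a Turing machine with a one-way infinite tape, started on blanks, with its input built into the finite control. At each step an opponent picks $b\in B$, and then the machine picks $e\in\{0,1\}$. The pair $(b,e)$, the state and the scanned symbol determine the transition. Accepting configurations repeat forever, and the machine accepts if it can force one to be reached. This is a normal form for nondeterministic machines when $B=\{0\}$, and for alternating machines when $B=\{0,1\}$.

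A *cell* is a tape symbol, possibly paired with a state. A tile is a tuple $(\gamma_-,\gamma,\gamma_+,e,i,f)$, where $\gamma$ is a cell, $\gamma_-$ and $\gamma_+$ are cells or a border symbol $\#$, and $e,i,f$ are bits. If $i=1$, then $\gamma_+$ must be a blank or $\#$. If $f=1$, then $\gamma$ must not contain a non-accepting state.

- $V$ relates $(\gamma_-,\gamma,\gamma_+,e,i,f)$ to all tiles $(\gamma,\gamma_+,\cdot,e,i,f)$.
- $H_b$ relates a tile with window $(\gamma_-,\gamma,\gamma_+)$ to a tile with middle cell $\gamma'$ and choice $e'$ under three conditions. The step $(b,e')$ turns $\gamma$ into $\gamma'$ in this window, it does not move the head onto $\#$, and the two windows have $\#$ in the same positions.
- $S$ contains the tiles with $\gamma_-=\#$ and $i=1$ in which $\gamma$ is the initial state on a blank.
- $E$ contains the tiles with $\gamma_+=\#$ and $f=1$.

In a tiling, $V$ makes each column $F(u,\cdot)$ spell a word of cells, with constant $e,i,f$. By $S$, $E$ and the relations $H_b$, all columns have $\#$ at both ends. The root column is the initial configuration, column $ub$ is a successor of column $u$ under $b$, and the leaf columns are accepting. So the machine accepts.

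Conversely, if the machine can force acceptance within $D\ge1$ steps and $|W|$ cells, its configurations give a tiling of $(B^{\le D},W)$.

Part (a) follows by taking $2^m$ larger than the running time of a nondeterministic exponential-time machine. Part (b) follows because alternating exponential space equals 2EXPTIME [1]. Part (c) follows from the halting problem. ∎
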